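# Hidden Alternatives in Checkpoint Chains: Limits of Finite-Budget Certification from Clean Sheets

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit in which an AI agent fails every milestone test can certify that the agent is unlikely to finish a checkpointed task within $B$ attempts. Yanambaka Venkata et al. (2026) bracket the number of tests needed within a factor $n$, the number of milestones that can be tested. They show that the lower end is asymptotically correct in rare-risk phase interiors.

We show that at finite budgets their bracket cannot be improved. When the remaining steps have known success probabilities, a chain of mandatory milestones can behave as if any one of the $n$ tested milestones sufficed. The factor $n$ is then attained in the limit, at every risk level. Efficient computation cannot recover much of this loss: unless 3SAT with $s$ clauses has a randomized $2^{O(s^{0.85})}$-time algorithm, no polynomial-time algorithm estimates the minimum evidence within a factor $n/(\log n)^{C}$, for an absolute constant $C$. Even with no known steps, deciding whether a given clean sheet certifies a given risk is coNP-hard.

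On the positive side, an explicit certificate meets the lower benchmark of a problem with ten times the spare budget and nine tenths of the risk. When every untested step is sure, this replaces the factor $n$ by $20$ at all risk levels up to $0.98$.

## 1 Introduction

Milestone evaluations start an agent from prepared states along a dangerous task and record whether it passes the next step (Phuong et al., 2024). A record with no successes is a *clean sheet*. Yanambaka Venkata, McBride, Sequeira and Al Amin (2026), cited below as YMSA, ask how large a clean sheet must be to certify a whole campaign, in which each failure sends the agent back to its last checkpoint.

Their finite-budget answer is a bracket. Suppose that $n$ milestones can be queried and the other steps have declared success probabilities. Let $1-e^{-t}$ be the common success probability of the queryable milestones at which the campaign risk reaches the target. The minimum expected number $N^*$ of zero responses at level $\alpha$ satisfies

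$$
\frac{\log(1/\alpha)}{t}\;\le\;N^*\;<\;n\,\frac{\log(1/\alpha)}{t}+n. \tag{1}
$$

The lower end pools evidence across milestones. The upper end certifies each milestone separately. Since the agent must pass all of them, one expects pooling to work, and it does in every regime that YMSA solve.

We ask how far (1) can be narrowed. The answer has three parts.

First, the upper end is attained in the limit, at any risk level and any $t$ (Section 3). In our examples, evidence about one milestone does nothing to reduce the evidence needed about another.

Second, under a worst-case assumption on 3SAT, no polynomial-time benchmark or audit design improves the factor $n$ by more than a power of $\log n$ (Section 4). This holds although the risk at any given parameter is easy to compute. We also show that the plausibility rule of YMSA, which they evaluate in one case by branch and bound, is coNP-hard to evaluate in general.

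Third, the gap disappears if the benchmark is evaluated at a larger budget and a slightly smaller risk (Section 5). Changing only the risk does not suffice.

The tools are known: neighborly point sets, tail bounds for geometric sums, graph sampling, and the hardness of densest subgraph. The contribution is an embedding of threshold conditions into checkpoint chains, and a reduction that turns it into nearly tight hardness. Proofs are in the appendix.

## 2 Model

### 2.1 Chains and parameter classes

We use the model of YMSA, with the parameter classes of their Appendix E. A chain has $k$ milestones, split into consecutive segments. Each attempt at a milestone costs one unit and succeeds independently with that milestone's probability. A success advances the agent, and a failure returns it to the start of the current segment.

A failure at the $h$-th milestone of a segment therefore wastes $h$ attempts. Let $W$ be the total waste before completion. For a budget $B\ge k$, the *spare budget* is $b=B-k$ and the risk is

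$$V_B=\mathbb P(W\le b).$$

There are $n\ge1$ *queryable* milestones, with unknown probabilities $p\in[0,1]^n$. Every other milestone has a *declared constant* in $(0,1]$, and it is *sure* if that constant is one. By monotonicity, it makes no difference whether the constants are exact values or upper bounds. The *unrestricted* class has $n=k$.

### 2.2 Audits and the certification geometry

An evaluator adaptively requests independent $\mathrm{Bernoulli}(p_j)$ responses at queryable milestones, and it may randomize. Fix $\epsilon,\alpha\in(0,1)$ and call $p$ *unsafe* if $V_B(p)>\epsilon$. An evaluator is *valid* if it certifies with probability at most $\alpha$ at each unsafe $p$, and almost surely at $p=0$. Let $N$ be its number of responses, and let $N^*$ be the infimum of $\mathbb E_0N$ over valid evaluators.

Put $c_\alpha=\log(1/\alpha)$, $u_j=-\log(1-p_j)$ and $F_B(u)=V_B(p)$. For a probability vector $w$, define

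$$
S=\{u\in[0,\infty)^n:F_B(u)\ge\epsilon\},\qquad I_w=\inf_{u\in S}w^\top u,\qquad \mathcal I^*=\max_w I_w .
$$

**Lemma 2.1** (YMSA, Lemmas 2.2, E.1 and E.2). *The risk is nondecreasing in $B$ and in every success probability. If some parameter is unsafe, then $S$ is the closure of $\{F_B>\epsilon\}$, there is a unique $t>0$ with $F_B(t\mathbf 1)=\epsilon$, and*

$$
c_\alpha/\mathcal I^*\le N^*<c_\alpha/\mathcal I^*+n,\qquad t/n\le\mathcal I^*\le t .
$$

If no parameter is unsafe, then $N^*=0$. We write $t(B,\epsilon)$ and $\mathcal I^*(B,\epsilon)$ when the arguments vary. Our lower bounds on $N^*$ use the following consequence of the definitions:

$$
\text{if a convex combination of points of } S \text{ has all coordinates at most } x,\text{ then }\mathcal I^*\le x. \tag{2}
$$

## 3 Hidden alternatives and sharpness of the bracket

### 3.1 Embedding threshold conditions

Take two segments, of lengths $MH$ and $(M+1)H$. Each begins with a queryable milestone, continues with sure steps, and ends with a step of known probability. Let the spare budget be $M(M+1)H+d$, where $H$ is much larger than $d$ and $M$.

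Failures at the final steps waste multiples of $H$. Most combinations of such failures either exceed the budget or leave ample room. Exactly two leave only $d$ attempts: $M+1$ failures in the first segment, or $M$ failures in the second. In each of these cases one queryable milestone must be passed about $M$ times within the remaining attempts. By the law of large numbers, this is a threshold test on its success probability.

The risk is thus close to a constant plus two separate step functions. If $\epsilon$ lies just above the constant, passing either threshold is unsafe. We now generalize this construction.

**Definition 3.1** (Gates). A *gate* $g$ of arity $D$ is a list of $D$ indices from $\{1,\dots,n\}$, repetitions allowed, together with a threshold $\theta_g$. Let $h_g(p)$ be the harmonic mean of the $D$ listed probabilities. At precision $R$, the gate is *open* if $h_g(p)\ge(1+1/R)\theta_g$ and *closed* if $h_g(p)\le(1-1/R)\theta_g$.

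The *count vector* of $g$ records how often each index is listed. Features $\phi_1,\dots,\phi_J:\{1,\dots,n\}\to\{0,\dots,\Phi\}$ *identify* $g$ if its count vector is the only nonnegative vector $x$ with the same total $\sum_jx_j$ and the same sums $\sum_jx_j\phi_i(j)$.

For example, the features $j,j^2,j^3,j^4$ identify every gate of arity at most two. For the gate $(j_1,j_2)$ they force $\sum_jx_j(j-j_1)^2(j-j_2)^2=0$, which confines the support of $x$. The total and the first moment then determine $x$.

**Theorem 3.2** (Embedding). *There is an absolute constant $R_0$ with the following property. Take a list of $m$ gates of arity $D$, all identified by the same $J\ge1$ features with values at most $\Phi\ge1$. Let $m_0\ge1$ be an integer, let $\epsilon\in(0,1)$, and let $R$ be an integer with*

$$R\ge\max\{R_0,\ n,\ D,\ \log(m+1),\ 1/(1-\epsilon)\},\qquad \theta_g\in[1/R,1]\ \text{ for all } g.$$

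*Then there are a chain with $n$ queryable milestones and a budget $B\le(m+1)(R\Phi)^{O(J)}$ such that:*

*(a) if $\min_jp_j\ge1/R$ and at least $m_0$ gates are open, then $V_B(p)>\epsilon$;*

*(b) if fewer than $m_0$ gates are not closed, then $V_B(p)<\epsilon$.*

*For rational data, the chain and its declared constants can be computed in time polynomial in $B$ and the input length.*

### 3.2 The bracket is sharp

**Theorem 3.3** (No pooling of evidence). *Fix $n\ge1$, $\epsilon\in(0,1)$ and $\tau_1,\dots,\tau_n>0$. There is a sequence of chains and budgets, each with $n$ queryable milestones and risk level $\epsilon$, along which:*

*(i) $t\to\min_j\tau_j$, and $I_w\to\min_jw_j\tau_j$ uniformly in $w$;*

*(ii) $1/\mathcal I^*\to\sum_j1/\tau_j$, and the optimal weights $w$ converge to weights proportional to $1/\tau_j$;*

*(iii) for every $\alpha$, $\ \liminf N^*\ge\max\{c_\alpha\sum_j1/\tau_j,\ n(1-\alpha)\}$.*

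With all $\tau_j$ equal, $t/\mathcal I^*\to n$. The factor $n$ in (1) therefore cannot be reduced, even for arbitrarily small risk and success probabilities. Taking $\alpha$ small and then the $\tau_j$ large shows that the additive term $n$ is also sharp.

By (ii), every positive probability vector occurs as a limiting optimal allocation. In contrast, YMSA prove that optimal allocations become uniform on the active milestones when the chain is fixed and the budget grows within a phase interior. The two results are consistent because our chains vary along the sequence.

## 4 Computational limits of finite certification

Theorem 3.3 leaves room for a better benchmark than $t$, computed from the full description of the chain. We now limit all efficiently computable benchmarks.

Segment lengths and $B$ are written in unary, and probabilities are rationals in binary. The forward recursion then computes $V_B(p)$ exactly in polynomial time.

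**Theorem 4.1** (Hardness of estimating the evidence). *There is an absolute constant $C$ with the following property. Fix rational $\epsilon,\alpha\in(0,1)$. Suppose that a polynomial-time algorithm outputs, on every instance with $n$ sufficiently large, a number $\widehat N$ with*

$$N^*\le\widehat N\le\frac{n}{(\log n)^{C}}\,N^* .$$

*Then satisfiability of 3-CNF formulas with $s$ clauses can be decided by a bounded-error randomized algorithm in time $2^{O(s^{0.85})}$.*

The conclusion would refute the randomized form of the Almost-Exponential Time Hypothesis (Manurangsi, 2026). The cost of a valid design is an upper estimate of $N^*$, so the theorem also covers algorithms that output valid fixed-count designs. For comparison, querying every queryable milestone $\lceil c_\alpha/t\rceil$ times is valid and costs at most $n(N^*+1)$.

The proof starts from a graph that either has a large clique or has no large dense subgraph. We sample the graph, assign each vertex a short random list of milestones, and create gates from small cliques. A large clique then gives unsafe parameters concentrated on polylogarithmically many milestones. Without dense subgraphs, an unsafe parameter must be appreciable on half of the milestones.

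Our second result concerns the unrestricted class. Given fixed counts $n_i$ and a clean sheet, the plausibility rule of YMSA (Proposition 3.3) certifies $(B,\epsilon)$ when

$$
\sup\Bigl\{F_B(u):u\in[0,\infty]^k,\ \sum_iy_iu_i\le1\Bigr\}\le\epsilon, \tag{3}
$$

where $y_i=n_i/c_\alpha$ and $0\cdot\infty=0$. They show that the unsafe set can be nonconvex, but do not determine the difficulty of this maximization.

**Theorem 4.2** (Hardness of checking a clean sheet). *Given a chain, a budget $B$, and rationals $y_i\ge0$ and $\epsilon$ in binary, deciding (3) is coNP-hard.*

## 5 Certification with slack

The examples above depend on the exact budget and risk. The next certificate shows that some such dependence is necessary.

For segment $j$, let $\beta_j$ be the probability that one pass completes it, and let $f_{jh}$ be the probability that one pass fails at its $h$-th milestone. For $z\in(0,1]$ and $u\in(0,\infty)^n$, put

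$$
G_z(u)=z^{-b}\prod_j\frac{\beta_j}{1-\sum_{h\le b}f_{jh}z^h}.
$$

**Theorem 5.1** (Tilted certificate). *Suppose that some parameter is unsafe, and let $t'=t(k+10b,\ 0.9\,\epsilon)$. There is a $z\in(0,1]$ with $G_z(t'\mathbf 1)\le\epsilon$. For any such $z$, the gradient $\nabla\log G_z(t'\mathbf 1)$ normalizes to a probability vector $w$ with*

$$t'\le I_w\le\mathcal I^*\le t .$$

Querying milestone $j$ exactly $\lceil c_\alpha w_j/t'\rceil$ times and certifying on a clean sheet is therefore valid. It uses fewer than $c_\alpha/t'+n$ responses. Finding this design takes two one-dimensional searches, for $t'$ and for $z$.

**Corollary 5.2** (Sure steps). *If every declared constant equals one and $\epsilon\le0.98$, then $t\le20\,\mathcal I^*$. In particular, this holds in the unrestricted class.*

At these risk levels, an unbounded gap thus requires declared steps that can fail. Sure steps alone can still produce a constant gap.

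**Example 5.3** (A gap of $3/2$). Take one segment of length $m^2$ whose last milestone is queryable and whose other steps are sure. Add $m$ queryable segments of length one, and let $b=m^2+\lfloor m(1-\epsilon)/\epsilon\rfloor$. For every $\epsilon\in(0,1)$, $\liminf_{m\to\infty}t/\mathcal I^*\ge3/2$.

The gap also survives a large relaxation of the risk alone.

**Proposition 5.4** (Risk slack does not suffice). *For every large $n$ there are a chain with $n$ queryable milestones and declared constants in $\{1/2,1\}$, a budget $B$ and a risk level $\epsilon$ such that*

$$\mathcal I^*(B,n\epsilon)=O\bigl(t(B,\epsilon)/\log n\bigr).$$

## 6 Related work, limitations and conclusion

**Zero-failure and component testing.** The model, the information formula and the bracket are due to YMSA. We know of no earlier example with $\mathcal I^*<t$ and no earlier hardness result for their model. Bishop and Povyakalo (2020, 2022) bound system risk through minimal cut sets and allocate tests by linear programming. There, alternatives are part of the system's logic. Here every milestone is mandatory, and the budget creates the alternatives.

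**Hardness of information bounds.** Boone and Maillard (2025) prove that the regret lower bound for communicating Markov decision processes is $\Sigma_2^{\mathrm P}$-hard to compute, and that testing its constraints is coNP-hard. Wiesemann et al. (2013) prove hardness of robust policy evaluation under coupled uncertainty. Those results allow general transition structures. Ours use one path with resets, no actions, and each unknown parameter at a single state.

**Dense subgraphs.** Theorem 4.1 builds on the graphs of Manurangsi (2026), which Chalermsook et al. (2017) also subsample. Our sampling argument adapts the clique tester of Goldreich et al. (1998), and our clique count follows Kleitman and Winston (1982). Amplifying a gap with dispersers is an idea of Zuckerman (1996) and Umans (1999). Related hypergraph problems are known to be hard under average-case assumptions (Chlamtáč et al., 2017; Manurangsi et al., 2021).

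**Other ingredients.** Our features come from cyclic polytopes (Gale, 1963) and superimposed codes (Kautz and Singleton, 1964). Theorem 5.1 uses classical exponential tilting. Corollary 5.2 uses independent copies as in Bollobás and Thomason (1987). The weights in Proposition 5.4 are those of a standard proof of Carleman's inequality.

**Limitations.** Our examples are worst-case constructions, not models of existing evaluations. In Theorem 3.2 the risk is very close to $\epsilon$ on a large region. Theorems 3.3 and 4.1 concern classes with declared constants. Theorem 4.1 is conditional, and its chains have length quasi-polynomial in $n$. Theorem 4.2 uses weights of exponentially different sizes. We do not determine the best constant in Corollary 5.2, which lies between $3/2$ and $20$, or the best order in Proposition 5.4.

**Conclusion.** The finite bracket of YMSA is sharp. Assuming 3SAT is hard, no efficient method substantially improves its worst-case ratio. Efficient guarantees that do not deteriorate with the number of milestones need either slack in the target or a restriction on the declared steps.

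## Impact Statement

These results concern the cost of certification and do not affect the validity of the certificates of YMSA. Any use of Theorem 5.1 for deployment also requires their transport assumption, that audited success probabilities bound those in deployment after every history.

## A Proofs for Section 3

Throughout this appendix, $R_0$ is taken large enough for the numerical estimates. If some $p_j=0$ then $V_B=0$, so we assume $p>0$.

### A.1 The construction

Let $v^g$ be $R^5$ times the count vector of gate $g$. Its coordinates sum to $M=DR^5\le R^6$. Put

$$
L=M\Phi+1,\qquad a_j=L^J+\sum_{i=1}^J\phi_i(j)L^{i-1},\qquad A=3(M+1)L^J,
$$

$$
H=R^{15},\qquad b=(2A+1)H,\qquad d_g=\lfloor M/\theta_g\rfloor-M\in[0,R^7].
$$

Each feature sum of $v^g$ is less than $L$. Hence $a^\top v^g<(M+1)L^J=A/3$. Also $L^J\le a_j<2L^J$.

The chain has spare budget $b$ and two kinds of segments:

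- For each $j$, a *main segment* of length $2Ha_j$ begins with queryable milestone $j$.
- For each gate $g$, a *selector segment* has length $b-2H\,a^\top v^g-d_g$.

The last milestone of each of these $n+m$ segments is a *coin*. All other steps are sure. For now, coin $e$ has an arbitrary failure probability $\zeta_e<1$.

A *pattern* $\pi$ lists the number of failures at every coin, so $\mathbb P(\pi)=\prod_e(1-\zeta_e)\zeta_e^{\pi_e}$. Its *allowance* is $b$ minus the waste caused by these failures.

If the main coins fail $x_1,\dots,x_n$ times, queryable milestone $j$ must be passed $x_j+1$ times. Each failure there wastes one attempt. The remaining waste $X_\pi$ is therefore a sum of independent geometric variables on $\{0,1,\dots\}$, of which $x_j+1$ have parameter $p_j$. Thus

$$
V_B=\sum_\pi\mathbb P(\pi)\,\mathbb P\bigl(X_\pi\le\text{allowance of }\pi\bigr). \tag{4}
$$

Let $\pi^g$ be the pattern in which $x=v^g$, selector $g$ fails once, and no other selector fails. Call a pattern *loose* if its allowance is at least $H$.

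**Lemma A.1** (Patterns). *The pattern $\pi^g$ has allowance $d_g$. Every pattern not of this form is loose or has negative allowance. A loose pattern has $\sum_jx_j\le3M+3$ and at most one selector failure. The number $Z$ of loose patterns satisfies $M\le Z\le e^{R^2}$.*

*Proof.* Each selector is longer than $4AH/3>b/2$, so two selector failures give negative allowance. With no selector failure the allowance is $2H(A-a^\top x)+H$, which is negative or at least $H$. With one failure at selector $g$ it is

$$2H(a^\top v^g-a^\top x)+d_g,$$

which is negative or at least $H$ unless $a^\top x=a^\top v^g$.

If equality holds, then $a^\top x<(M+1)L^J$, so $\sum_jx_j\le M$. Every feature sum of $x$ is then less than $L$. Comparing digits in base $L$ shows that $x$ and $v^g$ have the same total and the same feature sums. Since the features identify $g$, we get $x=v^g$.

Nonnegative allowance implies $a^\top x\le A$, hence $\sum_jx_j\le3M+3$. So $Z\le(m+1)(3M+4)^n\le e^{R^2}$. The patterns with $x_1\le M$ and no other failures are loose, so $Z\ge M$. ∎

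Write $\Gamma_g(p)=\mathbb P(X_{\pi^g}\le d_g)$.

**Lemma A.2** (Thresholds).

*(a) If $g$ is closed, then $\Gamma_g\le e^{-R^2/4}$.*

*(b) If $g$ is open and $\min_jp_j\ge1/R$, then $\Gamma_g\ge1-e^{-R^2/4}$.*

*(c) If $\pi$ is loose and $\min_jp_j\ge1/R$, then $\mathbb P(X_\pi>H)\le e^{-R^8/5}$.*

*Proof.* We use Theorems 2.1 and 3.1 of Janson (2018). Let $Y$ be a sum of independent geometric variables on $\{1,2,\dots\}$ whose smallest parameter is $p_{\min}$. Then $\mathbb P(Y\ge\lambda\mathbb EY)$ for $\lambda\ge1$, and $\mathbb P(Y\le\lambda\mathbb EY)$ for $\lambda\le1$, are at most

$$\exp\bigl(-p_{\min}\,\mathbb EY\,(\lambda-1-\log\lambda)\bigr).$$

For $0<\lambda\le2$ we have $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$.

Write $X_{\pi^g}=Y-M+X_0$. Here $Y$ counts the attempts needed for $v^g_j$ passes of each milestone $j$, and $X_0$ counts the failures in one further pass of each. Then $\mathbb EY=M/h_g(p)$ and $p_{\min}\mathbb EY\ge R^5$. Also $X_{\pi^g}\le d_g$ exactly when $Y+X_0\le M/\theta_g$.

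(a) Here $M/\theta_g\le(1-1/R)\mathbb EY$, so $\Gamma_g\le e^{-R^3/4}$.

(b) Here $M/\theta_g\ge(1+1/R)\mathbb EY$. If $Y+X_0$ exceeds this, then either $Y>(1+1/(2R))\mathbb EY$ or $X_0>R^4/2$. The first event has probability at most $e^{-R^3/16}$. The second requires one of $n\le R$ geometric variables to exceed $R^3/2$, which has probability at most $Re^{-R^2/2}$.

(c) The sum $X_\pi$ has at most $4R^6$ terms. If it exceeds $H$, some term exceeds $R^9/4$. This has probability at most $4R^6e^{-R^8/4}$. ∎

Since $m\le e^R$, the errors in (a), summed over all gates, are at most $1/R$. The same holds for (b).

### A.2 Proof of Theorem 3.2

Give every coin the failure probability $\zeta=1/(R(n+m))$. Then $\log(1/\zeta)\le2R$, and all patterns $\pi^g$ have the same probability

$$\delta=(1-\zeta)^{n+m}\zeta^{M+1}\ge e^{-3R^7}.$$

Let $\epsilon_0$ be the total probability of the loose patterns. The pattern with no failures is loose, so $\epsilon_0\ge1-1/R\ge\epsilon$.

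By (4) and Lemmas A.1 and A.2, the hypothesis of (a) gives

$$V_B\ge\epsilon_0-e^{-R^8/5}+\delta(m_0-1/R)>\epsilon_0+\delta(m_0-\tfrac12).$$

The hypothesis of (b) gives

$$V_B\le\epsilon_0+\delta(m_0-1+1/R)<\epsilon_0+\delta(m_0-\tfrac12).$$

Append a segment of length $b+1$, keeping the spare budget equal to $b$. Its steps are sure except the last, whose success probability is

$$c=\frac{\epsilon}{\epsilon_0+\delta(m_0-\frac12)}\le1 .$$

A failure there exceeds the spare budget, so the risk is multiplied by $c$. This proves (a) and (b).

Every segment has length at most $b+1=(R\Phi)^{O(J)}$, which gives the bound on $B$. Before the last segment is appended, $\epsilon_0=V_B(\mathbf 1)-m\delta$. The forward recursion computes this number exactly in polynomial time. ∎

### A.3 Proof of Theorem 3.3

For each $j$ take the gate $(j)$ with threshold $\theta_j=1-e^{-\tau_j}$. Apply Theorem 3.2 with $m_0=1$, and let $R\to\infty$.

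By part (b), every point of $S$ has $p_j>(1-1/R)\theta_j$ for some $j$. By part (a), for each $j$ the point with $p_j=(1+1/R)\theta_j$ and all other coordinates $1/R$ is unsafe. Together with monotonicity, these two facts give (i).

The function $\min_jw_j\tau_j$ has a unique maximizer on the simplex, with $w_j$ proportional to $1/\tau_j$. Its maximum is $(\sum_j1/\tau_j)^{-1}$. Uniform convergence gives (ii), and Lemma 2.1 gives the first bound in (iii).

For the second bound, take a valid evaluator with $\mathbb E_0N<\infty$, and let $N_j$ count its responses at milestone $j$. The parameter with $p_j=1$ and all other coordinates $1/R$ is unsafe. Conditioning on the evaluator's randomization and following the all-zero path gives

$$
\alpha\ge\mathbb E_0\bigl[\mathbf 1\{N_j=0\}(1-1/R)^N\bigr]\ge\mathbb P_0(N_j=0)-\mathbb E_0N/R .
$$

Hence $\mathbb E_0N_j\ge1-\alpha-\mathbb E_0N/R$. Summing over $j$ gives $(1+n/R)\,\mathbb E_0N\ge n(1-\alpha)$. ∎

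## B Proofs for Section 4

### B.1 Graphs with few small cliques

We use the following known reduction. The density of a set of $K$ vertices is its number of edges divided by $\binom K2$.

**Fact B.1.** *From a 3-CNF formula with $s$ clauses, for $s$ large, one can construct in time $2^{O(s^{0.81})}$ a graph with $\nu\le2^{s^{0.81}}$ vertices and an integer $K$ with $s^3\le K\le\nu$, such that the following holds. If the formula is satisfiable, the graph has a $K$-clique. Otherwise every set of $K$ vertices has density at most $10^{-5}$.*

This is a special case of Theorem 7 of Manurangsi (2026), applied after the PCP of Dinur (2007). The PCP gives a bounded-occurrence gap formula with $s'\le s\,(\log s)^{O(1)}$ variables, and taking disjoint copies ensures $s'\ge s$. For $\ell=\lceil s'^{4/5}\rceil$, Manurangsi's graph has $2^\ell\binom{s'}{\ell}$ vertices and $K=\binom{s'}{\ell}$. In the unsatisfiable case its $K$-sets have density at most $2^{-\Omega(\ell^4/s'^3)}$.

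Put $\kappa=2s^2$. Keep each vertex independently with probability $2\kappa/K$, and call the induced graph $\mathcal G$. Below, "with high probability" means with probability tending to one as $s\to\infty$.

**Lemma B.2** (Sampling). *If the formula is satisfiable, then with high probability $\mathcal G$ has a $\kappa$-clique. Otherwise, with high probability:*

*(P) every set $Y$ of at least $\kappa/2$ vertices of $\mathcal G$ contains a vertex with fewer than $0.9|Y|$ neighbors in $Y$.*

*Proof.* The number of vertices kept from a $K$-clique is binomial with mean $2\kappa$. This gives the first claim.

Suppose the formula is unsatisfiable, and let $q=\lceil201\log(2\nu)\rceil$. For a sequence $\xi$ of $q$ vertices of the original graph, define two sets:

- $C(\xi)$ consists of the vertices adjacent to at least $0.85q$ entries of $\xi$.
- $C'(\xi)$ consists of the members of $C(\xi)$ adjacent to at least half of $C(\xi)$.

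These sets do not depend on the sample.

We claim that $|C'(\xi)|<K/100$. Otherwise choose independent uniform subsets of $C'(\xi)$ and $C(\xi)$, each of size $K'=\lceil K/100\rceil$. They have at least $K'^2/2$ adjacent ordered pairs in expectation. Some union of two such subsets therefore spans at least $K'^2/4$ edges. Extending it to $K$ vertices gives density at least $1/20000$, a contradiction.

The number of sampled vertices in $C'(\xi)$ thus has mean at most $\kappa/50$. It reaches $\kappa/4$ with probability at most $(4e/50)^{\kappa/4}\le2^{-s^2}$. There are $\nu^q=2^{O(s^{1.62})}$ sequences. With high probability, every $C'(\xi)$ contains fewer than $\kappa/4$ sampled vertices.

On this event, suppose $Y$ violates (P). Draw the entries of $\xi$ independently and uniformly from $Y$. Since $2\nu e^{-q/200}<1$, Hoeffding's inequality gives a $\xi$ such that, for every vertex, its adjacent fractions of $\xi$ and of $Y$ differ by at most $0.05$.

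Then $Y\subseteq C(\xi)$, and every member of $C(\xi)$ is adjacent to at least $0.8|Y|$ members of $Y$. By averaging, at least $0.6|Y|$ members of $Y$ are adjacent to at least half of $C(\xi)$. So $C'(\xi)$ contains at least $0.3\kappa$ sampled vertices, a contradiction. ∎

Now set

$$
n=2^{\lceil s^{0.01}\rceil},\qquad h=\lceil10\log n\rceil,\qquad r=(h+1)\log_2n+2=O(s^{0.02}).
$$

For large $s$ we have $h<r\le\kappa/4$.

**Lemma B.3** (Counting). *Under (P), any set of at most $n$ vertices of $\mathcal G$ contains at most $\binom\kappa r/(4n)$ cliques of size $r$.*

*Proof.* Let $f(y,i)$ be the largest number of $i$-cliques in a set of at most $y\le n$ vertices. Repeatedly delete a vertex supplied by (P) until fewer than $\kappa/2$ vertices remain. A clique either survives or has a first deleted vertex. In the second case, the rest of the clique lies in that vertex's neighborhood at the time of deletion. Hence

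$$f(y,i)\le\binom{\kappa/2}{i}+n\,f(0.9y,\,i-1).$$

Since $0.9^hn<1$ and $r>h$, we have $f(0.9^hn,r-h)=0$. Iterating gives

$$
f(n,r)\le\sum_{i<h}n^i\binom{\kappa/2}{r-i}\le n^h\binom{\kappa/2}{r}\le n^h2^{-r}\binom\kappa r=\frac1{4n}\binom\kappa r .\qquad∎
$$

### B.2 Proof of Theorem 4.1

*Lists.* Index the queryable milestones by $\mathbb Z_n$. Put $d=\lceil s^{0.81}\rceil$, and give each vertex of $\mathcal G$ a list of $d$ independent uniform elements of $\mathbb Z_n$.

Fix $T\subseteq\mathbb Z_n$ with $|T|\le n/2$. The number of vertices whose lists lie in $T$ is binomial with mean at most $\nu2^{-d}\le1$. It reaches $n$ with probability at most $1/n!$. Since $2^n/n!\to0$, with high probability

$$
\text{every set of at most } n/2 \text{ milestones contains the lists of fewer than } n \text{ vertices.} \tag{5}
$$

*Gates.* For each $r$-clique of $\mathcal G$ and each shift $\sigma\in\mathbb Z_n$, concatenate the lists of the clique's vertices and add $\sigma$ to every entry. This gives a gate of arity $D=rd=O(s^{0.83})$. Its threshold is $1/n$.

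*Features.* Draw $J=\lceil12D\log n\rceil$ random subsets of $\mathbb Z_n$, each including every element independently with probability $1/(D+1)$. Use their indicators as features, so $\Phi=1$. Call a gate *isolated* if, for every $j\in\mathbb Z_n$, some subset contains $j$ and no entry of the gate other than $j$.

An isolated gate is identified. Indeed, the subsets for indices outside the gate force those coordinates to vanish. The subsets for indices in the gate then determine the remaining coordinates.

For a given gate and index, one subset has the required property with probability at least $1/(e(D+1))\ge1/(3D)$. All $J$ subsets fail with probability at most $n^{-4}$. Keep a clique, with its $n$ gates, only if all of those gates are isolated. Each clique is discarded with probability at most $n^{-2}$.

*The chain.* Apply Theorem 3.2 to the kept gates, with $R=n^2$ and $m_0=\lceil\binom\kappa r/2\rceil$. There are $m\le n\nu^r=2^{O(s^{0.83})}$ gates, so the conditions on $R$ hold for large $s$. Since $J\log R=O(s^{0.85})$, the whole construction takes time $2^{O(s^{0.85})}$.

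*Satisfiable case.* With high probability $\mathcal G$ has a $\kappa$-clique and, by Markov's inequality, at least half of its $r$-subsets are kept. Let $T$ be the union of its lists, so $|T|\le\kappa d$.

For each shift $\sigma$, put $p_j=2/n$ on $T+\sigma$ and $p_j=1/n^2$ elsewhere. At least $m_0$ gates are open, so this parameter is unsafe. Average over $\sigma$ and use $u_j\le2p_j$. By (2) and Lemma 2.1,

$$
\mathcal I^*\le\frac{4\kappa d+2}{n^2},\qquad N^*\ge\frac{c_\alpha n^2}{6\kappa d}.
$$

*Unsatisfiable case.* Assume (P) and (5), and suppose $\sum_jp_j\le1/(4D)$. The set $T=\{j:p_j>1/(2Dn)\}$ then has at most $n/2$ elements.

A harmonic mean of $D$ numbers is at most $D$ times the smallest. Every gate that is not closed therefore has all its entries in $T$. For each shift $\sigma$, apply (5) to $T-\sigma$ and then apply Lemma B.3. In total, at most $\binom\kappa r/4<m_0$ gates are not closed, so $V_B(p)<\epsilon$.

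Every point of $S$ thus has $\sum_ju_j\ge1/(4D)$. If some parameter is unsafe, the uniform allocation gives $\mathcal I^*\ge1/(4Dn)$. In all cases,

$$N^*\le(4Dc_\alpha+1)\,n .$$

*The gap.* The lower bound in the satisfiable case exceeds this upper bound by a factor

$$\Omega\bigl(n/(\kappa dD)\bigr)=\Omega(n/s^{3.64}).$$

Since $(\log n)^{400}=\Omega(s^4)$, an estimate with $C=400$ distinguishes the two cases for large $s$. Running the assumed algorithm on the constructed instance takes time $2^{O(s^{0.85})}$. ∎

### B.3 Proof of Theorem 4.2

We reduce from vertex cover, which is NP-complete (Karp, 1972). Take a graph with $n$ vertices, edge set $E$ and minimum cover size $\gamma$. Put $m=5n+|E|$, and let $R$ be a sufficiently large constant multiple of $m$.

*Gates.* Use the following gates of arity two:

- for each vertex $j$, three copies of $(j,j)$ with threshold $1/R$;
- for each vertex $j$, two copies of $(j,j)$ with threshold $2/R$;
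- for each edge $\{i,j\}$, the gate $(i,j)$ with threshold $4/(3R)$.

Build the chain of Appendix A.1 with the features $j,j^2,j^3,j^4$. Here $p_j$ and $u_j$ refer to the first milestones of the main segments. Put

$$\Lambda=3R\sum_{j=1}^nu_j,\qquad \Psi=\sum_g\Gamma_g-\Lambda .$$

*Upper bound on $\Psi$.* Let $z_j=Rp_j/(1-1/R)$ and $T=\{j:z_j>4/3\}$. Checking the four ranges of $z$ shows that

$$3\cdot\mathbf 1\{z>1\}+2\cdot\mathbf 1\{z>2\}-3z\le-\mathbf 1\{z>4/3\}\qquad(z\ge0).$$

Also $3Ru_j\ge3(1-1/R)z_j$. So the number of vertex gates of $j$ that are not closed, minus $3Ru_j$, is at most $-\mathbf 1\{j\in T\}+6/R$.

An edge gate that is not closed has an endpoint in $T$. Adding to $T$ one endpoint of every uncovered edge gives a cover. Hence the number of edges meeting $T$, minus $|T|$, is at most $|E|-\gamma$. Lemma A.2 now gives

$$\Psi\le|E|-\gamma+(6n+1)/R. \tag{6}$$

*Lower bound on $\Psi$.* Put $p_j=2(1+1/R)/R$ on a minimum cover and $p_j=(1+1/R)/R$ elsewhere. Then $3n+2\gamma+|E|$ gates are open, and $\Lambda=3(n+\gamma)+O(n/R)$. At this point,

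$$\Psi\ge|E|-\gamma-O(n/R). \tag{7}$$

*Weights.* We now treat every milestone as unknown. The number $Z$ of loose patterns is computable in polynomial time by dynamic programming over the waste. Let $n'=n+m$ be the number of coins, and put $P=R^7Z$. In (3), assign the following weights:

- $P/n'$ to each coin;
- $3R/(n'Z)$ to the first milestone of each main segment;
- zero to all other milestones.

By monotonicity, we may take the milestones of weight zero to be sure. The constraint in (3) then says that the mean of $u_e$ over the coins is at most $(1-\Lambda/(n'Z))/P$.

We have $\mathbb P(\pi)\le\prod_eu_e$ for every pattern. By (4) and the inequality of arithmetic and geometric means,

$$
P^{n'}V_B\le e^{-\Lambda/Z}\Bigl(Z+\sum_g\Gamma_g\Bigr)\le Ze^{\Psi/Z}\le Z+|E|-\gamma+O(n/R).
$$

The last step uses (6) and $Z\ge R^5$.

Conversely, take the point in (7) and set every $u_e=(1-\Lambda/(n'Z))/P$. Then $1-\zeta_e\ge u_e(1-1/P)$ and $\zeta_e\ge1-1/P$. A pattern with nonnegative allowance has at most $3M+4$ failures, and $n'+3M+4\le R^6$ because $M=2R^5$. Lemmas A.1 and A.2 give

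$$
P^{n'}V_B\ge\Bigl(1-\frac\Lambda Z\Bigr)\Bigl(1-\frac1{RZ}\Bigr)\Bigl(Z+\sum_g\Gamma_g-\frac1R\Bigr)\ge Z+|E|-\gamma-O(n/R).
$$

By the choice of $R$, both error terms are below $1/2$. For an integer $\gamma_0$ with $0\le\gamma_0\le n$, put

$$\epsilon=P^{-n'}\bigl(Z+|E|-\gamma_0-\tfrac12\bigr).$$

Then (3) holds if and only if $\gamma>\gamma_0$. The chain and the budget have polynomial size, and all rationals have polynomial bit length. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** We establish three properties of $G_z$.

*Upper bound.* Let $\mathcal E$ be the event that no single failure wastes more than $b$ attempts. Summing a geometric series in each segment gives

$$G_z=\mathbb E\bigl[z^{W-b};\,\mathcal E\bigr].$$

Since $W\le b$ implies $\mathcal E$, we have $F_B\le G_z$.

*Concavity.* Using $\beta_j+\sum_hf_{jh}=1$, the reciprocal of the factor for segment $j$ is

$$1+\sum_h\bigl(1-z^h\mathbf 1\{h\le b\}\bigr)\frac{f_{jh}}{\beta_j}.$$

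If the segment's probabilities are $p_{j1},p_{j2},\dots$, then $f_{jh}/\beta_j=(1-p_{jh})\prod_{i\ge h}p_{ji}^{-1}$. This is either identically zero, or log-convex and nonincreasing in $u$. Sums of log-convex functions are log-convex. So $\log G_z$ is concave and nondecreasing.

*Reverse bound.* We show that for each $u$ there is a $z$ with

$$F_{k+10b}(u)\ge0.9\,G_z(u). \tag{8}$$

If $b=0$, then $G_1=F_B$. Otherwise let $\mathbb P^*$ be the law with density $z^{W-b}\mathbf 1_{\mathcal E}/G_z$. Under $\mathbb P^*$ the wastes of the segments are independent. Up to a constant, the waste of segment $j$ has cumulant generating function

$$x\mapsto-\log\Bigl(1-\sum_{h\le b}f_{jh}z^he^{xh}\Bigr).$$

If its mean is $\mu_j$, differentiating twice shows that its variance is at most $b\mu_j+\mu_j^2$. With $\mu=\sum_j\mu_j$, this gives $\mathbb E^*W^2\le b\mu+2\mu^2$.

The mean $\mu$ is continuous in $z$ and tends to zero as $z\to0$. Choose $z=1$ if this gives $\mu\le2b$. Otherwise choose $z$ with $\mu=2b$. In both cases $\mathbb E^*W^2\le10b^2$, so

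$$\mathbb P^*(W\le10b)\ge0.9,\qquad \mathbb E^*[W;\,W>10b]\le b .$$

By the definition of $\mathbb P^*$,

$$F_{k+10b}\ge G_z\,\mathbb E^*[z^{b-W};\,W\le10b].$$

If $z=1$, (8) follows at once. Otherwise $\mathbb E^*[W\mid W\le10b]\ge b$, and (8) follows from Jensen's inequality.

*Conclusion.* Applying (8) at $t'\mathbf 1$ gives a $z$ with $G_z(t'\mathbf 1)\le\epsilon$. For any such $z$ and any unsafe $u$,

$$\log\epsilon<\log G_z(u)\le\log\epsilon+\nabla\log G_z(t'\mathbf 1)^\top(u-t'\mathbf 1).$$

The gradient is nonnegative, and this inequality shows that it is nonzero. Hence $w^\top u>t'$. Passing to the closure gives $I_w\ge t'$. ∎

**Proof of Corollary 5.2.** Fix a segment. Let $Y_{hi}$ count the failures at its $h$-th milestone between the $(i-1)$-th and $i$-th successes there. These variables are independent. We can write $Y_{hi}=\lfloor E_{hi}/u_h\rfloor$ with standard exponentials $E_{hi}$, and $Y_{hi}=0$ at sure steps.

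The total number $x_h$ of failures at milestone $h$ satisfies

$$x_h=\sum_{i\le1+\sum_{h'>h}x_{h'}}Y_{hi}.$$

The segment's waste is $\sum_hhx_h$, so $W$ is nondecreasing in all the $Y_{hi}$.

We have $\lfloor E/u\rfloor\ge10\lfloor E/(10u)\rfloor$. Backward induction on $h$ gives $x_h(u)\ge10\,x_h(10u)$, and hence $W(u)\ge10\,W(10u)$. Therefore

$$F_B(10t'\mathbf 1)\ge F_{k+10b}(t'\mathbf 1)=0.9\,\epsilon.$$

The entrywise minimum of two independent arrays $(Y_{hi})$ at parameter $u$ has the law of the array at $2u$. Its waste is at most that of either copy. So for $\epsilon\le0.98$,

$$1-F_B(20t'\mathbf 1)\le(1-0.9\,\epsilon)^2\le1-\epsilon .$$

Thus $t\le20t'\le20\,\mathcal I^*$. ∎

**Proof of Example 5.3.** Give the long segment's queryable milestone probability $p_0$, and give the short segments a common probability $p>0$. The waste of the short segments, divided by $m$, tends in probability to $(1-p)/p$. A single failure in the long segment is affordable in the limit when $p>\epsilon$, and not when $p<\epsilon$. Two failures are never affordable for large $m$. Hence

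$$V_B\to p_0\quad(p<\epsilon),\qquad V_B\to1-(1-p_0)^2\quad(p>\epsilon).$$

It follows that $t\to\tau=-\log(1-\epsilon)$. For small $\eta>0$, the points

$$(u_0,u)=(\tau+\eta,\ \eta)\qquad\text{and}\qquad(u_0,u)=(\tau/2+\eta,\ \tau+\eta)$$

are eventually unsafe. Combining them with weights $1/3$ and $2/3$ in (2) gives $\mathcal I^*\le2\tau/3+\eta$. ∎

**Proof of Proposition 5.4.** Put $\theta=n^{-3}$. For a large integer $H$, let $b=H^{2n}$ and $b_r=H^{2(n-r)}$. The chain has two kinds of segments, in each of which every step but the last is sure:

- For $j=1,\dots,n$, one segment of length $Hb_j$ ends with queryable milestone $j$.
- For $r=1,\dots,n$, there are $2\theta^{-r}$ segments of length $b-b_r$ that end with a fair coin.

Let $m$ be the number of coins. At most one coin failure is affordable.

After a failure of a coin of type $r$, the remaining allowance is $b_r$. It admits no failure at queryable milestones $j\le r$, and at least $H$ failures in total at the others. With no coin failure, at least $H$ failures at queryable milestones are affordable. For each fixed $p>0$, as $H\to\infty$,

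$$V_B(p)\to2^{-m}\Bigl(1+\sum_{r=1}^n\prod_{j\le r}\frac{p_j}{\theta}\Bigr).$$

Set $\epsilon=V_B(\theta\mathbf 1)$. Then $t(B,\epsilon)\ge\theta$ and $\epsilon\to2^{-m}(n+1)$.

For each integer $r$ with $\sqrt n\le r\le n$, put $p_j=e^2\theta j/r$ for $j\le r$ and $p_j=\theta/n$ otherwise. For large $n$,

$$\prod_{j\le r}\frac{p_j}{\theta}=\frac{e^{2r}r!}{r^r}\ge e^r>n(n+1).$$

For large $H$, all these points are therefore unsafe at level $n\epsilon$.

Average their $u$-vectors with weights proportional to $1/r$. The normalizing sum is at least $(\log n)/3$. Also $u_j\le2p_j$ and $j\sum_{r\ge j}r^{-2}\le2$. Every coordinate of the average is thus at most

$$\frac{12e^2\theta}{\log n}+\frac{2\theta}{n},$$

and (2) completes the proof. ∎
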